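# Cycle Slips of the Feedback Particle Filter on Compact Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedback particle filter (FPF) on $SO(3)$ is implemented with unit quaternions, so each particle carries a sign as well as an attitude. This paper asks for how long that sign is correct. The setting is a compact connected matrix Lie group with a connected double cover, isotropic process noise, vector observations that determine the state, and the exact mean-field gain. The product $\varepsilon$ of the process and observation noise levels tends to zero. The observations then determine the sign up to times of exponential order $e^{\gamma^*/\varepsilon}$, where $\gamma^*$ is an explicit weighted length. The main result is that the FPF, although exact, loses the sign exponentially earlier: for some $\gamma_1<\gamma^*$, the sign of a particle is asymptotically a fair coin from time $e^{\gamma_1/\varepsilon}$ on. The size of the gap is not computed. Solving the Poisson equation on the cover removes the loss. On $SO(3)$, the stationary invariant extended Kalman filter also attains $\gamma^*$, and so it keeps the sign exponentially longer than the exact filter that it approximates.

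## I. Introduction

Attitude filters are usually posed on $SO(3)$ and coded in unit quaternions. The two quaternions $\pm q$ over an attitude record the parity of the number of full turns made so far. A filter that miscounts is said to *slip a cycle*. Such counts matter in: i) phase tracking, where the time between slips is a standard figure of merit [8]; and ii) quaternion feedback, where the sign decides which way the body is turned [13].

### A. Problem Statement

Let $G\subset SO(n)$ be a compact connected matrix Lie group with a bi-invariant metric. Let $R:\tilde G\to G$ be a connected double covering group, with kernel $\{1,-1\}$. The main example is the group of unit quaternions over $SO(3)$. The model is

$$
dX_t=X_t\Omega_t\,dt+\sigma_B X_tE_\alpha\circ dB_t^\alpha,\qquad dZ_t=h(X_t)\,dt+\sigma_W\,dW_t, \tag{1}
$$

where $X_t\in\tilde G$ and

$$
h(x)=\big(R(x)^Tr_1,\dots,R(x)^Tr_p\big)
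$$

for known vectors $r_l\in\mathbb R^n$. Here $\{E_\alpha\}$ is an orthonormal basis of the Lie algebra, and $\Omega_t$ is a deterministic, locally bounded velocity. The standard Wiener processes $B,W$ and the state $X_0$ are independent. Repeated indices are summed. Two assumptions are made throughout.

**Assumption 1.** The identity is the only element of $G$ that fixes every $r_l$.

**Assumption 2.** $X_0$ has a smooth positive density on $\tilde G$, and $X_0\to1$ in probability as $\varepsilon:=\sigma_B\sigma_W\to0$.

Zhang, Taghvaei and Mehta [1] construct the FPF on $G$ and prove that its particles are distributed according to the posterior of $R(X_t)$. For $SO(3)$ they propagate the particles as quaternions, that is, as continuous lifts $X_t^i\in\tilde G$.

Fix an odd Borel function $\operatorname{sgn}:\tilde G\to\{\pm1\}$ that equals $1$ near the identity, and set

$$
S_t^i:=\operatorname{sgn}(X_t^iX_t^{-1}).
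$$

For quaternions one may take the sign of the inner product of $X_t^i$ and $X_t$. Although $h(-x)=h(x)$, the sign of $X_t$ can be inferred from the history of the observations. The problem is to decide whether $S_t^i=1$ for as long as that inference is possible.

### B. Literature Review

The FPF was introduced in [2] and is surveyed in [3]. Its mean-field equations are analyzed in [4], and a recent quaternion version appears in [7]. Exactness concerns the law of a particle at a single time, and it leaves the particle paths undetermined [5]. The path dependence of optimal transport between Gaussian laws is studied in [6]. These works do not address the homotopy class of a particle path.

Cycle slips on the circle have a long history. Viterbi [8] computed the slip rate of the first-order phase-locked loop, and Bucy and Mallinckrodt [9] implemented the optimal cyclic phase filter. The closest works to this one are the following:

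- Fischler and Bobrovsky [10] study loss of lock in phase tracking by conventional particle filters.
- Fischler and Schuss [11] and Ezri, Bobrovsky and Schuss [12] study loss of lock for minimum-energy estimators, by asymptotic methods.

The slips found here involve no sampling or approximation error, and they occur while the data still determine the count. I am not aware of an earlier result of this kind.

For the invariant extended Kalman filter (EKF), local stability is proved in [14], and a link with the Cramér–Rao bound is given in [15].

The proofs borrow several tools: the Hamilton–Jacobi limit of the filter [16], two-point testing bounds [17], spectral gap asymptotics [18], filter stability in the Hilbert metric [19], and coupling by a feedback control [21].

### C. Overview of the Paper

Time is measured in units of $\sigma_W/\sigma_B$. The results are as follows.

• **Premature slips of the exact FPF.** This is the main result (Theorem 2). Let $\gamma^*$ be the constant defined in (7) below. There is $\gamma_1<\gamma^*$ such that, from time $e^{\gamma_1/\varepsilon}$ on, a particle has the correct sign with probability tending to $1/2$. A majority vote among a fixed number of particles does no better.

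• **The FPF on the cover.** The exponent $\gamma^*$ is the limit imposed by the data, and it is attained when the Poisson equation is solved on $\tilde G$ (Theorem 1). This filter has the same one-time distributions on $G$ as the original FPF.

• **Comparison with the invariant EKF.** On $SO(3)$, $\gamma^*$ is computed for any non-collinear set of vectors $r_l$. The stationary invariant EKF attains it (Theorem 3).

### D. Organization of the Paper

Sec. II fixes the notation. Sec. III contains the results for a general group, and Sec. IV treats attitude estimation. The proofs are collected in the appendices.

## II. Mathematical Preliminaries

### A. Normalization

Change the unit of time to $\sigma_W/\sigma_B$ and multiply $Z$ by $\sigma_B/\sigma_W$. Both noise levels then become $\sqrt\varepsilon$.

Right translations are isometries, and they act on $h$ by orthogonal maps. The model and the filters below are equivariant under them, and $S_t^i$ is invariant. A time-dependent right translation removes $\Omega_t$. Hence, from now on,

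$$
\sigma_B=\sigma_W=\sqrt\varepsilon,\qquad \Omega_t=0.
$$

Functions on $G$ are identified with even functions on $\tilde G$. Densities and Sobolev norms refer to the Haar probability measure. We write $K\cdot f$ for the derivative of $f$ along a vector field $K$, and $\operatorname{osc}f=\max f-\min f$.

All limits are taken as $\varepsilon\to0$. Constants do not depend on $\varepsilon$, and $o(1)$ denotes a quantity with a deterministic bound that tends to zero.

### B. The Filter

Let $\pi_t$ be the conditional law of $R(X_t)$ given the observations, let $\rho_t$ be its density, and put $\hat h=\pi_t(h)$. The gain is $K_j=\nabla\phi_j$, where

$$
\operatorname{div}(\rho_t\nabla\phi_j)=-\varepsilon^{-1}(h_j-\hat h_j)\rho_t\quad\text{on }G. \tag{2}
$$

In the Itô form given in [1, Appendix A], the particles satisfy

$$
\begin{aligned}
df(X_t^i)={}&\frac\varepsilon2\big[\Delta f+K_j\cdot(K_j\cdot f)\big]dt+\sqrt\varepsilon\,E_\alpha\cdot f\,dB_t^{\alpha,i}\\
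&+K_j\cdot f\,\Big(dZ_t^j-\frac{h_j+\hat h_j}{2}\,dt\Big)
\end{aligned}\tag{3}
$$

for smooth $f$ on $\tilde G$. The $X_0^i$ are independent copies of $X_0$, and the $B^i$ are further independent Wiener processes. If $X^i$ solves (3), so does $-X^i$. Let $\mathcal F_t$ be the filtration generated by $X_0,B,W$. Given $\mathcal F_t$, the particles at time $t$ are i.i.d.

The density $\rho_t$ is smooth and positive, so the coefficients of (3) are smooth in space and continuous in time. By the standard theory [22], [23], applied with localization, (3) has a unique strong solution. Conditionally on $\mathcal F_t$, it carries a smooth signed density $u_s\rho_s$ to the smooth solution $u_t\rho_t$ of the forward equation. In view of (2), this equation is

$$
d(u\rho)=\frac\varepsilon2\Big[\Delta(u\rho)+\operatorname{div}\big(\rho\,(K_j\cdot u)K_j\big)\Big]dt-\operatorname{div}(u\rho K_j)\,(dZ^j-\hat h_j\,dt). \tag{4}
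$$

For $u\equiv1$, (4) is the Kushner–Stratonovich equation. Thus $R(X_t^i)$ has law $\pi_t$ given $\mathcal F_t$, which is the exactness theorem of [1].

Itô's formula gives

$$
d\!\int\!\rho u^2=\int\big[2u\,d(u\rho)-u^2d\rho+\varepsilon\rho\textstyle\sum_j(K_j\cdot u)^2dt\big].
$$

After integration by parts, all terms containing $K$ cancel, and what remains is $-\varepsilon\pi_t(|\nabla u|^2)\,dt$. The mass $\pi_t(u_t)$ is constant. Therefore

$$
\operatorname{Var}_{\pi_t}(u_t)\le\exp\Big(-\varepsilon\int_s^t\frac{dt'}{C_P(\pi_{t'})}\Big)\operatorname{Var}_{\pi_s}(u_s), \tag{5}
$$

where $C_P$ denotes the Poincaré constant. By approximation, (5) holds for every bounded measurable $u_s$.

The *FPF on the cover* is defined in the same way, except that (2) is solved on $\tilde G$ with the conditional density of $X_t$. Its particles $\tilde X_t^i$ are exact for that density.

The pathwise form of the filter is also needed. Fix $t_0$ and put $z_t=Z_t-Z_{t_0}$. Since $|h|$ is constant, the Zakai equation gives $\rho_t\propto e^{-V_t/\varepsilon}$, where

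$$
\partial_t(V+h\cdot z)=\frac\varepsilon2\Delta V-\frac12|\nabla V|^2. \tag{6}
$$

The map $e^{-V_{t_0}/\varepsilon}\mapsto e^{-V_t/\varepsilon}$ is linear and preserves positivity.

### C. A Weighted Length

Let $U(x)=\frac12|h(x)-h(1)|^2$. It vanishes only at $\pm1$, and $|h(x')-h(x)|^2=2U(x'x^{-1})$. The *weighted length* of a curve $Y$ in $\tilde G$ is $\int\sqrt{2U(Y)}\,|\dot Y|\,dt$. With $d_U$ the associated distance, define

$$
\gamma^*:=\tfrac14\,d_U(1,-1),\qquad V_\infty(x):=\min_\pm d_U(\pm1,x). \tag{7}
$$

Define also

$$
J(Y):=\frac18\int\big(|\dot Y|^2+2U(Y)\big)\,dt.
$$

The weighted length is at most $4J(Y)$, with equality when $|\dot Y|=\sqrt{2U(Y)}$.

*Example:* On $SO(2)$ with $h=(\cos\theta,-\sin\theta)$, one has $\gamma^*=\frac14\int_0^{2\pi}2\sin(\theta/2)\,d\theta=2$. This is the exponent in Viterbi's formula [8].

## III. Cycle Slips on Matrix Lie Groups

### A. The Limit Imposed by the Observations

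The first theorem provides the benchmark. It is proved in Appendix B.

**Theorem 1.**

(i) *If $\gamma<\gamma^*$, the FPF on the cover satisfies $\tilde X_t^iX_t^{-1}\to1$ in probability, uniformly for $t\le e^{\gamma/\varepsilon}$.*

(ii) *If $\gamma>\gamma^*$, let $\hat X_t$ be any function of the observations up to time $t$ and of independent randomness. Then $\mathsf P\big(\operatorname{sgn}(\hat X_tX_t^{-1})=1\big)\to\frac12$, uniformly for $t\ge e^{\gamma/\varepsilon}$.*

### B. Premature Slips of the FPF

**Theorem 2.** *Consider the FPF (2)–(3). There are constants $T_0>0$ and $0<\gamma_0<\gamma_1<\gamma^*$, depending only on the covering, the metric and $h$, with the following properties.*

(i) *$\mathsf P(S_t^i=S_{T_0}^i)\to1$, uniformly for $T_0\le t\le e^{\gamma_0/\varepsilon}$.*

(ii) *For every fixed $N$ and every odd function $\Psi:\{\pm1\}^N\to\{\pm1\}$,*

$$
\sup_{t\ge e^{\gamma_1/\varepsilon}}\Big|\,\mathsf P\big(\Psi(S_t^1,\dots,S_t^N)=1\big)-\frac12\Big|\longrightarrow0 .
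$$

*Part (ii) remains true if every particle is given the correct sign at time $T_0$.*

The proof is in Appendix F, and it rests on the four propositions below. The case $N=1$ describes one particle. The majority function, for odd $N$, describes a vote.

**Remark 1.** The mechanism is as follows. Two signal paths that go around $G$ in opposite directions can explain the same observations. If they meet, the sign is lost for good, and this happens at exponential rate $e^{-\gamma^*/\varepsilon}$. It is exponentially more likely that they stop just short of meeting.

In that case the posterior on $G$ has two nearby modes, whose lifts are almost opposite. Later observations identify the true mode, so no information about the sign is lost. The Poisson equation on $G$, however, moves particles from one mode to the other across the short gap, and they arrive with the wrong sign.

**Remark 2.** The theorem concerns the exact gain, and it makes no claim about the finite-particle Galerkin and kernel schemes of [1]. The proof of $\gamma_1<\gamma^*$ uses compactness and gives no numerical value for the gap. The sharp slip exponent of the FPF remains open.

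### C. The Posterior and the Gain in Lock

When the recent observations resemble those of a constant state, the posterior has a fixed exponential profile and the gain is not too large. The next two propositions make this precise. They are proved in Appendix C.

**Proposition 1.** *For each $\eta>0$ there are $T_\eta\ge2$ and $\delta_\eta\in(0,1)$ such that the following holds for small $\varepsilon$. If*

$$
\sup_{t-T_\eta\le t'\le t}\big|Z_t-Z_{t'}-(t-t')h(x)\big|\le\delta_\eta, \tag{8}
$$

*then every solution of (6) with smooth data at time $t-T_\eta$ satisfies*

$$
\operatorname{osc}\big(V_t-V_\infty(\,\cdot\,x^{-1})\big)\le\eta,\qquad \|\nabla V_t\|_\infty\le C .
$$

**Proposition 2.** *If (8) holds and $\varepsilon$ is small, then $C_P(\pi_t)\le e^{5\eta/\varepsilon}$ and $\|K_j\|_{H^1}\le e^{6\eta/\varepsilon}$.*

Call a time $t$ *$\eta$-locked* if (8) holds with $x=X_t$. For fixed $\eta$, this has probability $1-o(1)$ given $\mathcal F_{t-T_\eta}$.

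Some constants are now fixed. Let $\mathcal O$ be an open ball about $1$ such that $\operatorname{sgn}=1$ on the ball of twice the radius. Put

$$
\eta_0=\frac1{20}\min\{V_\infty(x):x\notin\pm\mathcal O\},\qquad T_0=T_{\eta_0},\qquad\delta_0=\delta_{\eta_0}.
$$

Let $\Theta_t$ be the left side of (8) for $\eta=\eta_0$ and $x=X_t$. Then $\mathsf P(\Theta_t\le\delta_0/2)\to1$, uniformly for $t\ge T_0$. Since $\varepsilon\log\int e^{-V_\infty/\varepsilon}\to0$, Proposition 1 gives, for small $\varepsilon$,

$$
\rho_t(x)\le e^{-18\eta_0/\varepsilon}\qquad\text{if }\Theta_t\le\delta_0\text{ and }xX_t^{-1}\notin\pm\mathcal O. \tag{9}
$$

### D. Renewal and Slips

Let $m_t=\mathsf E[S_t^i\mid\mathcal F_t]$ be the mean sign of the ensemble. The next proposition says that, in lock, $m_t$ is the only feature of the past that affects the future signs. In particular, the filter does not tend to undo an earlier mistake. The proof is in Appendix D.

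**Proposition 3.** *There is $c>0$ with the following property. For each $k\ge1$ and $\Gamma>0$ there is a deterministic function $g=g_\varepsilon$, with values in $[-1,1]$, such that for $t\ge s\ge T_0$, on the event $\{\Theta_s\le\delta_0/2\}$:*

(a) *$\mathsf P(S_t^i\ne S_s^i\mid\mathcal F_s)=o(1)$ if $t-s\le e^{c/\varepsilon}$;*

(b) *$\mathsf E[S_t^1\cdots S_t^k\mid\mathcal F_s]=m_s^k\,g(t-s)+o(1)$ if $t-s\le e^{\Gamma/\varepsilon}$.*

*The errors are uniform in $s$ and $t$.*

The last proposition says that the filter can be in lock while essentially half of the ensemble, or more, has the wrong sign. This happens with an exponent strictly below $\gamma^*$. The proof is in Appendix E.

**Proposition 4.** *There are $T\ge T_0$ and $J_1<\gamma^*$ such that, for small $\varepsilon$ and all $s\ge T_0$,*

$$
\mathsf P\big(\Theta_{s+T}\le\delta_0/2,\ m_{s+T}\le\varepsilon\ \big|\ \mathcal F_s\big)\ge e^{-J_1/\varepsilon}.
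$$

Both propositions also hold for the ensembles $-X_t^i$ and $\pm S_{T_0}^iX_t^i$, with the same constants, the same $g$ and the same proofs.

## IV. Attitude Estimation

Let $G=SO(3)$, with distance equal to the rotation angle, and let $\tilde G$ be the unit quaternions. Assumption 1 says that the $r_l$ are not all collinear. Define

$$
A=\Big(\sum_l\big(|r_l|^2I-r_lr_l^T\big)\Big)^{1/2},
$$

with eigenvalues $0<a_1\le a_2\le a_3$.

For a concentrated posterior, [1, Theorem 3] approximates the mean of the FPF by the mean equation of an invariant EKF. In the inertial frame, the stationary Kalman covariance is $\varepsilon A^{-1}$. With this covariance, the equation reads

$$
d\mu_t=\frac12\Big(A^{-1}\sum_l\big(R(\mu_t)\circ dZ_t^{(l)}\big)\times r_l\Big)\otimes\mu_t,\qquad\mu_0=1, \tag{10}
$$

where $Z^{(l)}\in\mathbb R^3$ is the observation of $r_l$. The following theorem is proved in Appendix G.

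**Theorem 3.** *On $SO(3)$, $\gamma^*=2a_1$. For every $\gamma<2a_1$, the filter (10) satisfies $\mu_t\otimes X_t^{-1}\to1$ in probability, uniformly for $t\le e^{\gamma/\varepsilon}$.*

Consequently, at time $t=e^{\gamma/\varepsilon}$ with $\gamma_1\le\gamma<2a_1$, the filters compare as follows.

| Filter | Exact for $R(X_t)$ | Limiting probability of the correct sign |
|---|---|---|
| FPF on $SO(3)$, one particle | yes | $1/2$ |
| FPF on the cover, one particle | yes | $1$ |
| Invariant EKF (10) | no | $1$ |

**Remark 3.** The simulations in [1] use two unit vectors whose lines meet at $45^\circ$, so that $\gamma^*=2(1-1/\sqrt2)^{1/2}$. The basis functions and the kernel used there are even in the quaternion. Those algorithms therefore approximate the filter in the first row, even though they are coded in quaternions.

## Appendix A: Two Signals with the Same Observations

**Lemma 1.** *Let $Y:[0,T]\to\tilde G$ be piecewise smooth with $Y_0=1$. There are paths $b^\pm$ starting at $1$ with $b^+(b^-)^{-1}=Y$ and $|\dot b^\pm|=|\dot Y|/2$. For each $s$ there are measures $\mathsf Q_\pm$, equivalent to $\mathsf P$ and equal to it on $\mathcal F_s$, under which*

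$$
X_{s+t}=b_t^\pm\bar X_t,\qquad dZ_{s+t}=y_t\,dt+\sqrt\varepsilon\,d\bar W_t,\qquad y_t:=\tfrac12\big(h(b_t^+X_s)+h(b_t^-X_s)\big)
$$

*for $0\le t\le T$. Here, given $\mathcal F_s$, $\bar X$ is a copy of the signal started at $X_s$, and $\bar W$ is an independent Wiener process. For each $J'>J(Y)$, uniformly over events $\mathcal E\in\mathcal F_{s+T}$,*

$$
\mathsf P(\mathcal E\mid\mathcal F_s)\ge e^{-J'/\varepsilon}\big(\mathsf Q_\pm(\mathcal E\mid\mathcal F_s)-o(1)\big). \tag{11}
$$

*Proof.* Solve $\dot b^+=\frac12\dot YY^{-1}b^+$ and set $b^-=Y^{-1}b^+$. Then $\dot b^-=-\frac12Y^{-1}\dot Yb^-$, and bi-invariance gives the speeds.

Use Girsanov's theorem to give $\sqrt\varepsilon B$ the drift $\operatorname{Ad}(X^{-1})\big(\dot b^\pm(b^\pm)^{-1}\big)$, and $\sqrt\varepsilon W$ the drift $y-h(X)$. Both drifts are bounded, and the stated dynamics follow.

As $\varepsilon\to0$, $\bar X$ tends to the constant path $X_s$. Hence, in $\mathsf Q_\pm$-probability and uniformly in $X_s$,

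$$
\varepsilon\log\frac{d\mathsf Q_\pm}{d\mathsf P}\to\frac12\int_0^T\big(|\dot b^\pm|^2+|y-h(b^\pm X_s)|^2\big)dt=J(Y).
$$

Intersecting $\mathcal E$ with the event that the left side is at most $J'$ gives (11). ∎

**Lemma 2.** *For each $\theta>0$ there is a piecewise smooth path $Y$ on some $[0,T]$, $T\ge T_0$, such that*

$$
Y_0=1,\qquad J(Y)<\gamma^*,\qquad \operatorname{dist}(Y_t,-1)+|\dot Y_t|\le\theta\ \text{ on }[T-T_0,T].
$$

*Proof.* Fix a small $\theta_1>0$. Every curve from the sphere of radius $\theta_1$ about $-1$ to its center has weighted length at least some $\ell>0$.

For small $\iota>0$, take a piecewise geodesic from $1$ to $-1$ of weighted length at most $4\gamma^*+\iota$. Keep the part that ends at its first visit to the sphere and begins at the last earlier point at distance $\iota$ from $1$. Traverse this part at speed $\sqrt{2U}$, which takes finite time. Precede it by a geodesic from $1$, run in unit time. Then

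$$
J(Y)\le\gamma^*+(\iota-\ell)/4+C\iota^2,
$$

which is less than $\gamma^*$ for small $\iota$.

On the main part, $|\dot Y|\le C\operatorname{dist}(Y,-1)$. Gronwall's inequality, run backward from $T$, gives $\operatorname{dist}(Y_{T-t},-1)\le\theta_1e^{Ct}$. If $\theta_1$ was chosen small enough, the main part therefore lasts longer than $T_0$, and the last condition holds. ∎

## Appendix B: Proof of Theorem 1

*Part (i).* Fix $\gamma'$ with $\max(\gamma,0)<\gamma'<\gamma^*$. On a window of length $T$, let $\mathcal K$ be the compact set of pairs of paths $(x,z)$ with $z_0=0$ and

$$
\frac12\int_0^T\big(|\dot x|^2+|\dot z-h(x)|^2\big)dt\le\gamma'.
$$

The Freidlin–Wentzell upper bound [24, Ch. 5] states the following. For fixed $\delta>0$, the signal and the observation increments on the window lie within uniform distance $\delta$ of $\mathcal K$, except with probability $e^{-(\gamma'-o(1))/\varepsilon}$. The bound is uniform in the initial state.

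Suppose that $(x,z)$ and $(x',z)$ both belong to $\mathcal K$, and put $Y=x'x^{-1}$. Then

$$
|\dot Y|\le|\dot x|+|\dot x'|,\qquad\sqrt{2U(Y)}\le|\dot z-h(x)|+|\dot z-h(x')|,
$$

so $J(Y)\le\gamma'$. Consider the two $d_U$-balls of radius $\gamma^*-\gamma'$ about $\pm1$. If $T$ is large, $Y$ has two properties:

1. It enters one of the open balls during every subinterval of length $T/2$, because $\int U(Y)\,dt\le4\gamma'$.
2. It does not meet both closed balls, because its weighted length is at most $4\gamma'$.

These conditions are open in the uniform topology. By compactness of $\mathcal K$, they persist for pairs $(x,z),(x',z)$ within a small distance $\delta$ of $\mathcal K$. Label the window by the ball that $Y$ enters.

Let $X'$ be a conditionally independent copy of the signal path on $[0,t]$, given the observations. Then $(X',Z)$ has the law of $(X,Z)$. For $t\le T$, Assumption 2 gives $X_t'X_t^{-1}\to1$ in probability.

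For $T<t\le e^{\gamma/\varepsilon}$, cover $[0,t]$ by $O(t)$ windows, with consecutive windows overlapping by at least $T/2$. With probability $1-o(1)$, the path $Y=X'X^{-1}$ has both properties on every window. Consecutive windows then have the same label, and the first label is $+$ by Assumption 2.

On the last window, both signals are constant up to an error that vanishes in probability, and they share their observations. Hence $U(Y_t)\to0$ in probability, and the label forces $Y_t\to1$. By exactness on the cover, $(\tilde X_t^i,X_t)$ has the law of $(X_t',X_t)$, which proves (i).

*Part (ii).* Append a short geodesic to the path of Lemma 2. This gives a path on some $[0,T]$ with $Y_T=-1$ and $J(Y)<J'<\gamma$. Now $b_T^+=-b_T^-$.

Let $\Pi_x$ be the law of $X_{s+T}$ and the observation increments on $[s,s+T]$, given $X_s=x$. Changing the sign of the final state turns $\Pi_x$ into $\Pi_{-x}$. It also interchanges the corresponding laws under $\mathsf Q_+$ and $\mathsf Q_-$. By (11), for every measurable set $\mathcal E$,

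$$
\Pi_x(\mathcal E)+\Pi_{-x}(\mathcal E^c)\ge\tfrac12e^{-J'/\varepsilon}.
$$

If $\Psi$ is bounded and odd in the final state, then $\Pi_x\Psi=\frac12(\Pi_x-\Pi_{-x})\Psi$. This is odd in $x$, and it is bounded by $(1-\frac12e^{-J'/\varepsilon})\|\Psi\|_\infty$.

Now let $|\Psi|\le1$ be odd in $X_t$. Apart from $X_t$, let it depend only on $\mathcal F_s$, on the observations up to time $t$, and on independent randomness. Condition on that randomness and iterate the last bound backward in time. This gives

$$
|\mathsf E\Psi|\le\big(1-\tfrac12e^{-J'/\varepsilon}\big)^{\lfloor(t-s)/T\rfloor}. \tag{12}
$$

Taking $s=0$ and $\Psi=\operatorname{sgn}(\hat X_tX_t^{-1})$ proves (ii). ∎

## Appendix C: Proof of Propositions 1 and 2

**Lemma 3.** *Let $V$ solve (6) on $[0,1]$ with smooth data, $|z|\le M$ and $\varepsilon\le1$. Then $\|\nabla V_1\|_\infty\le C_M$, whatever the data.*

*Proof.* Let $E$ be a unit left-invariant field. It is a Killing field, so it commutes with $\Delta$, and

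$$
E^2\big(\tfrac12|\nabla V|^2\big)=\langle\nabla V,\nabla E^2V\rangle+|\nabla EV|^2\ge\langle\nabla V,\nabla E^2V\rangle+(E^2V)^2 .
$$

Let $\kappa(t)\ge0$ be the maximum of $E^2(V+h\cdot z)$ over $G$ and over all such $E$.

The orbits of these fields are the geodesics, so $\operatorname{Hess}V\le\kappa+C_M$. Taylor's formula at a minimum of $V$ gives $\operatorname{osc}V\le C(\kappa+C_M)$. Taylor's formula along a unit geodesic segment then gives $\|\nabla V\|_\infty\le C(\kappa+C_M)$.

At a point where $\kappa$ is attained, $|\nabla E^2V|\le C_M$ and $\Delta E^2V\le C_M$. Applying $E^2$ to (6) gives, in the sense of Dini derivatives,

$$
\dot\kappa\le C_M(1+\kappa)-\tfrac12\kappa^2 .
$$

Thus $\kappa(1)$ is bounded independently of $\kappa(0)$. ∎

*Proof of Proposition 1.* The gradient bound follows from Lemma 3. For the oscillation bound, take $x=1$ by equivariance.

Let $\mathcal A_T(x',x'')$ be the least value of $\int_0^T(\frac12|\dot\xi|^2+U(\xi))\,dt$ over paths in $G$ from $x'$ to $x''$. Then, uniformly as $T\to\infty$,

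$$
\mathcal A_T(x',x'')\to V_\infty(x')+V_\infty(x'').
$$

For the lower bound, a long path of bounded action passes close to the identity, and its action dominates its weighted length. For the upper bound, follow nearly shortest curves at speed $\sqrt{2U}$ outside a small neighborhood of the identity, and rest at the identity in between. The convergence is uniform because the functions $\mathcal A_T$, $T\ge1$, are equi-Lipschitz. Choose $T_\eta$ so that the error at $T=T_\eta-1$ is at most $\eta/4$.

Suppose that the claim fails. Then there are counterexamples on $[0,T_\eta]$ along which $\varepsilon\to0$ and $\zeta_t:=z_t-th(1)\to0$ uniformly. The function $v=V+h\cdot\zeta+t|h|^2$ solves

$$
\partial_tv+\tfrac12|\nabla(v-h\cdot\zeta)|^2-U=\tfrac\varepsilon2\Delta(v-h\cdot\zeta).
$$

By Lemma 3, these functions are equi-Lipschitz in space on $[1,T_\eta]$. Subtract constants and pass to a subsequence, so that $v(1,\cdot)$ converges uniformly to some $v^0$.

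By the stability of viscosity solutions [25], $v$ converges uniformly to the solution of $\partial_tv+\frac12|\nabla v|^2=U$ with data $v^0$. At time $T_\eta$ this solution is

$$
\min_{x'}\big[v^0(x')+\mathcal A_{T_\eta-1}(x',\cdot)\big].
$$

Its difference from $V_\infty$ has oscillation at most $\eta/2$, which is a contradiction. ∎

*Proof of Proposition 2.* Take $x=1$. Holley, Kusuoka and Stroock [18] prove the following for a fixed smooth function $\Phi$ on a compact connected Riemannian manifold. The Poincaré constant of the probability density proportional to $e^{-\Phi/\varepsilon}$ satisfies

$$
\varepsilon\log C_P\to\sup_{x',x''}\Big[\inf_{\xi:\,x'\to x''}\max_\xi\Phi-\Phi(x')-\Phi(x'')\Big]+\min\Phi .
$$

The expression on the right vanishes for $V_\infty$, as one sees by joining $x'$ and $x''$ through the identity along nearly shortest curves. It is therefore at most $2\eta$ for a fixed smooth $\Phi$ with $\operatorname{osc}(\Phi-V_\infty)\le\eta$. Replacing $\Phi$ by $V_t$ multiplies $C_P$ by at most $e^{\operatorname{osc}(V_t-\Phi)/\varepsilon}\le e^{2\eta/\varepsilon}$. Hence $C_P(\pi_t)\le e^{5\eta/\varepsilon}$.

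Put $f=(h_j-\hat h_j)/\varepsilon$, and let $P_\tau$ be the Markov semigroup generated by $\rho_t^{-1}\operatorname{div}(\rho_t\nabla\,\cdot\,)$. Then $\phi_j=\int_0^\infty P_\tau f\,d\tau$. Interpolation between $L^2$ and $L^\infty$ gives, for $\nu\ge2$,

$$
\|P_\tau f\|_{L^\nu(\pi_t)}\le e^{-2\tau/(\nu C_P)}\|f\|_\infty .
$$

Take $\nu=1/\varepsilon$. Since $\rho_t\ge e^{-C/\varepsilon}$, the unweighted norm satisfies

$$
\|\phi_j\|_2\le C\|\phi_j\|_{L^\nu(\pi_t)}\le C\varepsilon^{-2}C_P .
$$

Finally, $\Delta\phi_j=\varepsilon^{-1}\langle\nabla V_t,\nabla\phi_j\rangle-f$ and $\|\nabla\phi_j\|_2^2\le\|\phi_j\|_2\|\Delta\phi_j\|_2$. It follows that

$$
\|\phi_j\|_{H^2}\le C\varepsilon^{-2}(1+\|\phi_j\|_2)\le e^{6\eta/\varepsilon}.\qquad∎
$$

## Appendix D: Proof of Proposition 3

Condition on $\mathcal F_s$, and suppose that $\Theta_s\le\delta_0/2$. Let $\chi:\tilde G\to[-1,1]$ be smooth, odd and equal to $1$ on $\mathcal O$. Put $F_t^i=\chi(X_t^iX_t^{-1})$.

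**Step 1: The sign is frozen in lock.** Let $\sigma$ be the first time after $s$ at which $\Theta_t\ge\delta_0$. This can occur only if $X$ or $\sqrt\varepsilon W$ oscillates by a fixed positive amount on an interval of length at most $T_0$ after time $s$. The exponential martingale inequality and a union bound give, for some $c_1>0$ and all $L\ge1$,

$$
\mathsf P(\sigma\le s+L\mid\mathcal F_s)\le CLe^{-c_1/\varepsilon}.
$$

Fix $0<c<\min(c_1,\eta_0)$ and $L=e^{c/\varepsilon}$. The last probability is then $o(1)$.

By (1) and (3), the drift of $F^i$ and the rate of its quadratic variation are bounded by

$$
C\big(1+|K|^2+|\nabla K|^2\big)(X_t^i)\ \mathbf 1\{X_t^iX_t^{-1}\notin\pm\mathcal O\}.
$$

On $\{t<\sigma\}$, the expectation of this quantity given $\mathcal F_t$ is at most $Ce^{(12-18)\eta_0/\varepsilon}$. This uses exactness, (9) and Proposition 2. Integrating over a time of at most $L$ shows that $F_t^i-F_s^i\to0$ in probability for $t\le s+L$.

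By (9), $F^i=S^i$ at both times with probability $1-o(1)$. This proves (a). It also proves (b) for $t-s\le L$, with $g=1$ there. From now on let $t-s>L$.

**Step 2: The sign becomes independent of the position.** Let $u_{t'}\rho_{t'}$ be the density of the signed measure

$$
\mathsf E\big[S_s^i\,\mathbf 1\{R(X_{t'}^i)\in\cdot\,\}\ \big|\ \mathcal F_{t'}\big],\qquad t'\ge s.
$$

Its mass is $m_s$, and $|u_{t'}|\le1$.

Put $\eta=c/6$. By Markov's inequality, with probability $1-o(1)$ at least half of the times in $[s,s+L]$ are $\eta$-locked. On that event, (5) and Proposition 2 give

$$
\operatorname{Var}_{\pi_{s+L}}(u_{s+L})\le\exp\big(-\tfrac12\varepsilon e^{c/(6\varepsilon)}\big).
$$

Let $\pi_{t'}^+$ be the lift of $\pi_{t'}$ to the set $\{x:\operatorname{sgn}(xX_{t'}^{-1})=1\}$. Combine the last bound with (a). Up to $o(1)$ in expected total variation, each particle at time $s+L$ is a sample from $\pi_{s+L}^+$ multiplied by an independent sign of mean $m_s$.

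The dynamics commute with a change of sign, and $\chi$ is odd. Also, $F_t^i=S_t^i$ with probability $1-o(1)$. After right translation by $X_s^{-1}$, it follows that

$$
\mathsf E[S_t^1\cdots S_t^k\mid\mathcal F_s]=m_s^k\;g\big(\rho_s(\,\cdot\,X_s),\,t-s\big)+o(1).
$$

Here $g(\rho,t)$ is the expectation of $F_t^1\cdots F_t^k$ in the following experiment. The signal starts from $1$ and the filter from $\rho$. At time $L$, $k$ particles are drawn independently from $\pi_L^+$, and they then follow (3).

It remains to show that, uniformly in $L<t\le e^{\Gamma/\varepsilon}$ and in smooth positive densities $\rho,\rho'$,

$$
g(\rho,t)-g(\rho',t)=o(1). \tag{13}
$$

The function $g(t)$ is then obtained by taking $\rho'$ uniform.

**Step 3: The gain forgets the initial density.** Call a quantity *moderate* if it is at most $\exp(\varepsilon^{-C})$ for some $C$. Call it *negligible* if it is at most $\exp(-e^{c'/\varepsilon})$ for some $c'>0$. A moderate quantity times a positive power of a negligible one is negligible.

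Drive both filters by the same observations, and let $d_H=\operatorname{osc}\log(\rho_t/\rho_t')$ be their Hilbert distance. A positive linear map does not increase $d_H$. Birkhoff's theorem [20] states that it contracts $d_H$ by the factor $\tanh(D/4)$ if its image has diameter at most $D$.

Consider a window of length $T_\eta$ that ends at an $\eta$-locked time. Proposition 1 gives $D\le2\eta/\varepsilon$, and hence a factor of at most $1-e^{-\eta/\varepsilon}$. With probability $1-o(1)$, at least half of the $\lfloor L/T_\eta\rfloor$ consecutive windows in $[0,L]$ are of this kind. The first of them brings $d_H$ down to at most $2\eta/\varepsilon$, and the others contract it. Since $\eta<c$, $d_H$ is then negligible for all $t\ge L$.

Let $\sigma'$ be the first time at which an increment of $Z$ over an interval of length at most one reaches size $M$. For a large constant $M$, $\sigma'>e^{\Gamma/\varepsilon}$ with probability $1-o(1)$. For $1\le t\le\sigma'$, Lemma 3 gives $e^{-C/\varepsilon}\le\rho_t\le e^{C/\varepsilon}$.

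On a unit window, the function $\psi=e^{-(V+h\cdot z)/\varepsilon}$ solves

$$
\partial_t\psi=\frac\varepsilon2\Delta\psi+\langle\nabla(h\cdot z),\nabla\psi\rangle+\Big(\frac12\Delta(h\cdot z)+\frac1{2\varepsilon}|\nabla(h\cdot z)|^2\Big)\psi .
$$

Before $\sigma'$, the lower-order coefficients and each of their spatial derivatives are $O(1/\varepsilon)$. The maximum principle and parabolic energy estimates show that each $C^m$ norm of $\rho_t$ and of $1/\rho_t$ is moderate for $2\le t\le\sigma'$. The same holds for $\rho_t'$. By interpolation, each $C^m$ norm of $\rho_t-\rho_t'$ is negligible for $L\le t\le\sigma'$.

The constants in the elliptic Sobolev estimates for (2) are polynomial in these norms and in $1/\varepsilon$. Apply the estimates to both equations and to their difference. For $L\le t\le\sigma'$, the gains $K,K'$ are moderate in $C^2$, while $\|K-K'\|_{C^1}$ and $|\hat h-\hat h'|$ are negligible.

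**Step 4: The particles forget the initial density.** Work on the $\mathcal F_L$-event, of probability $1-o(1)$, on which $d_H$ is negligible and $\sigma'>L$. The two laws of the particles at time $L$ differ negligibly in total variation, so the same starting points may be used.

Embed $\tilde G$ in a Euclidean space. Before $\sigma'$, the Itô coefficients of the two particle equations have moderate Lipschitz constants and negligible differences. Let $x_t$ solve the first equation. Let $y_t$ solve the second, with the same noises and with the additional drift

$$
\Lambda\,\mathrm{pr}_{y_t}(x_t-y_t),
$$

where $\mathrm{pr}_y$ is the orthogonal projection onto the tangent space at $y$.

There is $r_0>0$ such that $|\mathrm{pr}_y(x-y)|^2\ge\frac12|x-y|^2$ whenever $|x-y|\le r_0$. Switch the additional drift off at $\sigma''$, the earlier of $\sigma'$ and the first time that $|x-y|=r_0$. For a sufficiently large moderate $\Lambda$, Itô's formula gives, before $\sigma''$,

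$$
d|x-y|^2\le\big(-|x-y|^2+\text{negligible}\big)\,dt+d(\text{martingale}).
$$

Hence, for $t\le e^{\Gamma/\varepsilon}$, the quantity

$$
\mathsf E\,|x-y|^2_{t\wedge\sigma''}+\mathsf E\int_L^{t\wedge\sigma''}|x-y|^2dt'
$$

is negligible. In particular, $|x_t-y_t|\to0$ in probability.

The additional drift amounts to a bounded adapted drift in the particle's own Wiener process, of size at most $C\Lambda|x-y|/\sqrt\varepsilon$. Its expected energy is negligible. By Girsanov's theorem and Pinsker's inequality, removing it changes the joint law of the signal and the particle negligibly in total variation.

Do this for all $k$ particles at once. Since $\chi$ is Lipschitz, (13) follows. ∎

## Appendix E: Proof of Proposition 4

Take $Y$ from Lemma 2, with $\theta$ smaller than the radius of $\mathcal O$, and apply Lemma 1. Given $\mathcal F_s$, the pair $(\bar X,Z)$ has the same law under $\mathsf Q_+$ and $\mathsf Q_-$.

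Let $\nu$ be the law of $X_{s+T}^i$ given $\mathcal F_{s+T}$. It is a function of $\mathcal F_s$ and the observations. Define the following functions of $(\bar X,Z)$:

$$
x^\pm=b_T^\pm\bar X_T,\qquad m^\pm=\int\operatorname{sgn}\big(x(x^\pm)^{-1}\big)\,\nu(dx).
$$

Let $\Theta^\pm$ be $\Theta_{s+T}$ computed with $x^\pm$ in place of $X_{s+T}$. Under $\mathsf Q_\pm$ one has $(\Theta_{s+T},m_{s+T})=(\Theta^\pm,m^\pm)$.

On $[T-T_0,T]$, the paths $b^\pm$ have speed at most $\theta$, and $R(b^+)$ is within $\theta$ of $R(b^-)$. Hence $|y_t-h(b_T^\pm X_s)|\le C(1+T_0)\theta$ there. Choose $\theta$ so that $CT_0(1+T_0)\theta<\delta_0/2$. Then, with probability $1-o(1)$, both $\Theta^+$ and $\Theta^-$ are at most $\delta_0/2$.

Next, $x(x^-)^{-1}=x(x^+)^{-1}Y_T$, and $Y_T$ is within $\theta$ of $-1$. The integrands defining $m^+$ and $m^-$ are therefore opposite whenever $x(x^+)^{-1}\in\pm\mathcal O$. When $\Theta^+\le\delta_0/2$, (9) shows that the remaining set has $\nu$-measure at most $e^{-18\eta_0/\varepsilon}$. Thus

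$$
\min(m^+,m^-)\le e^{-18\eta_0/\varepsilon}\le\varepsilon .
$$

For the event $\mathcal E$ in the proposition, this proves

$$
\mathsf Q_+(\mathcal E\mid\mathcal F_s)+\mathsf Q_-(\mathcal E\mid\mathcal F_s)\ge1-o(1).
$$

Now apply (11) with $J(Y)<J'<J_1<\gamma^*$. ∎

## Appendix F: Proof of Theorem 2

Fix $\gamma_1\in(J_1,\gamma^*)$ and $0<\gamma_0<\min(c,\gamma_1)$. Part (i) is Proposition 3(a) with $s=T_0$.

For part (ii), an odd function on $\{\pm1\}^N$ is a linear combination of monomials of odd degree. It is therefore enough to show that $\mathsf E[S_t^1\cdots S_t^k]\to0$ for odd $k$. Fix $\Gamma>\gamma^*$. For $t\ge e^{\Gamma/\varepsilon}$ the claim follows from (12), so let $e^{\gamma_1/\varepsilon}\le t\le e^{\Gamma/\varepsilon}$.

First, $g$ is asymptotically nonnegative. Consider the corrected ensemble $S_{T_0}^iX^i$, for which $m_{T_0}=1$. Use Proposition 3(b) to compute the expected product of its signs at time $T_0+t'$ in two ways: directly, and by conditioning at time $T_0+t'/2$. The two computations give

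$$
g(t')=g(t'/2)^2+o(1)\ge-o(1),\qquad 0\le t'\le e^{\Gamma/\varepsilon}. \tag{14}
$$

Next, let $\tau$ be the first of the times $T_0+T,\ T_0+2T,\dots$ at which $\Theta_\tau\le\delta_0/2$ and $m_\tau\le\varepsilon$. By Proposition 4,

$$
\mathsf P(\tau>t)\le\big(1-e^{-J_1/\varepsilon}\big)^{\lfloor(t-T_0)/T\rfloor}=o(1).
$$

The time $\tau$ is an $\mathcal F_t$-stopping time, and the error in Proposition 3(b) is uniform. Applying that proposition on each event $\{\tau=s\}$ gives

$$
\mathsf E[S_t^1\cdots S_t^k]=\mathsf E\big[m_\tau^k\,g(t-\tau);\ \tau\le t\big]+o(1).
$$

Since $k$ is odd, $-1\le m_\tau^k\le\varepsilon$. By (14), the right side is at most $o(1)$.

The same argument for the ensemble $-X^i$ gives the opposite inequality. Applied to $\pm S_{T_0}^iX^i$, the argument proves the last assertion of the theorem. ∎

## Appendix G: Proof of Theorem 3

Write a unit quaternion as $q=(q^0,v)$, with $q^0=\cos(\theta/2)$ and $\theta\in[0,2\pi]$ its distance from $1$. Then $U(q)=2v^TA^2v$, so

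$$
\sqrt{2U}\ge2a_1\sin(\theta/2).
$$

Equality holds for rotations about the first eigenvector of $A$. Hence $d_U(1,-1)=8a_1$ and $\gamma^*=2a_1$.

Put $\Phi(q)=2v^TAv$. In the right-invariant frame,

$$
\nabla\Phi=2(q^0Av+v\times Av),\qquad \nabla U=2(q^0A^2v+v\times A^2v)=-\sum_l(R(q)r_l)\times r_l .
$$

Expand in a right-handed eigenbasis of $A$. The terms containing $q^0$ cancel, and

$$
\langle\nabla\Phi,A^{-1}\nabla U\rangle-|\nabla\Phi|^2=4\sum_{\rm cyclic}\frac{a_2+a_3-a_1}{a_1}\,(a_3-a_2)^2v_2^2v_3^2\ \ge0. \tag{15}
$$

The inequality holds because $a_2^2+a_3^2-a_1^2$ and its cyclic permutations are twice the eigenvalues of $\sum_lr_lr_l^T$.

Let $q_t=\mu_t\otimes X_t^{-1}$. In the same frame, (1) and (10) give this error the drift $-A^{-1}\nabla U+O(\varepsilon)$. Its noise covariance is $\varepsilon I+\varepsilon A^{-1}A^2A^{-1}=2\varepsilon I$. By (15), there is a martingale $M$ such that

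$$
d\Phi(q_t)\le\big(-|\nabla\Phi|^2+C\varepsilon\big)dt+dM_t,\qquad d\langle M\rangle_t=2\varepsilon|\nabla\Phi|^2dt. \tag{16}
$$

Choose $0<\gamma'<2a_1$ and $\lambda\in(0,1)$ with $\lambda\gamma'>\gamma$. Let $\tau$ be the first time that $\Phi(q_t)\ge\gamma'$. Before $\tau$,

$$
(q^0)^2\ge1-\frac{\gamma'}{2a_1}>0,\qquad|\nabla\Phi|^2\ge4(q^0)^2|Av|^2\ge c_2\Phi
$$

for some $c_2>0$. The drift of $e^{\lambda\Phi/\varepsilon}$ is therefore at most

$$
\frac\lambda\varepsilon\,e^{\lambda\Phi/\varepsilon}\big(C\varepsilon-(1-\lambda)c_2\Phi\big)\le C'.
$$

Optional stopping gives

$$
\mathsf P(\tau\le t\mid X_0)\le\big(e^{\lambda\Phi(X_0^{-1})/\varepsilon}+C't\big)e^{-\lambda\gamma'/\varepsilon}.
$$

By Assumption 2, $\mathsf P(\tau\le e^{\gamma/\varepsilon})\to0$. From (16) one also obtains

$$
\mathsf E[\Phi(q_t);\,t<\tau]\le\mathsf E\,\Phi(X_0^{-1})+C\varepsilon/c_2=o(1).
$$

The scalar part of $q_t$ is initially positive with probability $1-o(1)$, and it does not vanish before $\tau$. Hence $q_t\to1$ in probability, uniformly for $t\le e^{\gamma/\varepsilon}$. ∎
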